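# A Direct Proof of the Learning Guarantee for Structured Prediction Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main guarantee of Cortes, Kuznetsov and Mohri (2014, Theorem 2) for ensembles of structured predictors. Its explicit bound follows from one exponential moment, with no regret bound and no analysis of the rule that selects a suffix of the on-line iterates: all suffixes satisfy the bound at once. Its regret-dependent bound is false as printed, because the selection penalty is too small. We prove that bound in a few lines for a corrected penalty. In both bounds, the constant in the confidence term improves from $2$ to $\sqrt2$.

## 1. Introduction

When an output has several parts, different predictors may be accurate on different parts. Cortes et al. (2014) combine such predictors by running a weighted-majority algorithm over all ways of assigning a predictor to each part. They then average a suffix of its iterates, chosen by minimizing a penalized on-line loss. Their Theorem 2 bounds the excess risk of the result in two ways: in terms of the realized regret, and explicitly in terms of the numbers of predictors, parts and examples.

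Their proof follows Cesa-Bianchi et al. (2004) and Dekel & Singer (2005), and we know of no simpler one. It combines three estimates: Azuma's inequality for the learner, Hoeffding's inequality for the best expert, and a regret bound. Each rests on its own exponential-moment calculation. The optimality of the selected suffix then links it to the whole run. Recent conversions still use the same three estimates (see, e.g., Okoroafor, 2026).

One drawback of this route is that the penalty must pay for a union bound, which the published penalty does not do. Our proof of the explicit bound never looks at the penalty. We replace the iterates that precede a suffix by copies of its first iterate. For the worst suffix, the padded sequence has at least the average risk of the suffix. A single telescoping product then bounds the risk of the padded sequence, in place of all three estimates.

The ingredients of that product are known. Telescoping normalizers are the basis of weighted-majority analyses (Vovk, 1990; Littlestone & Warmuth, 1994), and Juditsky et al. (2008) and Audibert (2009) use them directly on i.i.d. data to analyze the average of all iterates. Zhang (2005) analyzes sequential learners through exponential moments. Luo & Schapire (2014) obtain high-probability regret bounds from a potential, with no separate concentration step. The first factor of our product is the usual PAC-Bayesian moment (McAllester, 1999; Catoni, 2007), and comparing consecutive suffix averages is familiar from Shamir & Zhang (2013). What we have not seen before is the padding, which joins these ingredients and treats every suffix alike.

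Section 2 fixes the notation, and Section 3 gives the algorithm and the complete proof. The appendices contain two counterexamples that explain the hypotheses. The proof does not use them.

## 2. Learning scenario

The learner observes $z_1,\dots,z_T$, where the $z_t=(\mathbf x_t,\mathbf y_t)$ are drawn independently from a distribution $\mathcal D$. Each output has $l$ substructures, and $p\ge2$ fixed predictors are available. The loss $L$ takes values in $[0,M]$. It is additive over substructures, but this matters only for computational efficiency.

For a predictor $\mathsf h$, we write $L(\mathsf h,z)=L(\mathsf h(\mathbf x),\mathbf y)$ and denote its risk by $\mathcal L(\mathsf h)=\mathbb E_{z\sim\mathcal D}[L(\mathsf h,z)]$. Functions of a predictor are extended to distributions over predictors by averaging.

## 3. On-line learning approach

### 3.1. Path experts and on-line algorithm

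A *path expert* chooses one of the $p$ predictors for each substructure. Let $\mathsf H$ be the set of the $N=p^l$ path experts, and let $\mathsf h^*$ minimize $\mathcal L$ over $\mathsf H$. The WMWP algorithm (Takimoto & Warmuth, 2003) with parameter $\beta\in(0,1)$ maintains the distributions

$$\mathsf p_t(\mathsf h)\ \propto\ \beta^{\sum_{u<t}L(\mathsf h,z_u)}.$$

Thus $\mathsf p_1$ is uniform, and $\mathsf p_t$ depends only on $z_1,\dots,z_{t-1}$. The regret is

$$R_T=\sum_{t=1}^T L(\mathsf p_t,z_t)-\min_{\mathsf h\in\mathsf H}\sum_{t=1}^T L(\mathsf h,z_t).$$

Put $\eta=M\log(1/\beta)$. An explicit rate requires a tuning of $\beta$, which Cortes et al. leave implicit in the regret bound they cite. We call $\beta$ *standard* if

$$\eta=c\sqrt{\frac{\log N}{T}}\qquad\text{with}\qquad \frac1c+\frac c2\le2 .$$

This includes the usual choices $c=1$, $\sqrt2$ and $\sqrt8$. The last is that of their reference, Cesa-Bianchi & Lugosi (2006).

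### 3.2. On-line-to-batch conversion

Fix a family $\mathcal I$ of at most $T$ nonempty subsets of $[1,T]=\{1,\dots,T\}$ that includes $[1,T]$ itself. The family that Cortes et al. propose and use consists of the suffixes $[s,T]$. Given a parameter $\delta_0\in(0,1)$, let $\widehat I\in\mathcal I$ minimize

$$\Gamma(I)=\frac1{|I|}\sum_{t\in I}L(\mathsf p_t,z_t)+M\sqrt{\frac{\log(1/\delta_0)}{|I|}}.$$

The hypothesis $\mathcal H_{\rm Rand}$ draws $t$ uniformly from $\widehat I$ and predicts with $\mathsf h\sim\mathsf p_t$. Their Theorem 2 asserts that, with probability at least $1-\delta$ and with $C=2$,

$$\mathcal L(\mathcal H_{\rm Rand})\le\mathcal L(\mathsf h^*)+\frac{R_T}{T}+CM\sqrt{\frac{\log(2T/\delta)}{T}},\tag{1}$$

$$\mathcal L(\mathcal H_{\rm Rand})\le\mathcal L(\mathsf h^*)+2M\sqrt{\frac{l\log p}{T}}+CM\sqrt{\frac{\log(2T/\delta)}{T}}.\tag{2}$$

They use one symbol for $\delta_0$ and $\delta$, whereas their union bound corresponds to $\delta_0=\delta/(2T)$. We prove (2) under both readings and (1) under the second. Under the first reading, (1) is false (Appendix A).

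### 3.3. Batch learning guarantees

Replacing $L$ by $L/M$ and $\beta$ by $\beta^M$ leaves $\eta$, $\mathsf p_t$ and $\widehat I$ unchanged, so we take $M=1$ in the propositions and proofs. Define

$$X_t(\mathsf h)=L(\mathsf h,z_t)-L(\mathsf h^*,z_t)\in[-1,1],\qquad r(\mathsf h)=\mathbb E[X_t(\mathsf h)],\qquad r_t=r(\mathsf p_t).$$

Let $\bar r_I$ be the average of $r_t$ over $t\in I$. The excess risk of $\mathcal H_{\rm Rand}$ is $\bar r_{\widehat I}$.

Besides the inequalities of Jensen and Markov, we use only Hoeffding's lemma (Hoeffding, 1963): if $Y$ has mean zero and lies in an interval of length $w$, then

$$\mathbb E[e^{\lambda Y}]\le e^{\lambda^2w^2/8}.\tag{3}$$

Indeed, $\log\mathbb E[e^{\lambda Y}]$ and its derivative vanish at $\lambda=0$. Its second derivative is the variance of $Y$ under a reweighted law, which is at most $w^2/4$.

**Proposition 1.** *For any $\beta\in(0,1)$ and $b>0$, with probability at least $1-Te^{-b}$, every suffix $I$ satisfies*

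$$\bar r_I\le\frac{\log N}{\eta T}+\frac\eta2+\sqrt{\frac{2b}T}.$$

*Proof.* Consider the padded sums

$$V_s=(s-1)\,r_s+\sum_{t=s}^T r_t .$$

If $[s,T]$ is a suffix with the largest average, then $r_s\ge\bar r_{[s,T]}$, since otherwise deleting $r_s$ would raise the average. For that $s$, we have $\bar r_{[s,T]}\le V_s/T$. It therefore suffices to show, for each fixed $s$, that $V_s/T$ exceeds the stated bound with probability at most $e^{-b}$.

Fix $s$ and define

$$G(\lambda)=\mathop{\mathbb E}_{\mathsf h\sim\mathsf p_1}\Big[e^{\lambda\sum_{t<s}(r(\mathsf h)-X_t(\mathsf h))}\Big]\ \prod_{t=s}^T\ \mathop{\mathbb E}_{\mathsf h\sim\mathsf p_t}\Big[e^{\lambda(r_t-X_t(\mathsf h))}\Big].$$

Given $z_1,\dots,z_{t-1}$, the variable $r_t-X_t(\mathsf h)$ has mean zero under $(\mathsf h,z_t)\sim\mathsf p_t\times\mathcal D$. In the first factor, $r(\mathsf h)-X_t(\mathsf h)$ has mean zero for each fixed $\mathsf h$. Both lie in intervals of length $2$. Integrating out $z_T,\dots,z_1$ in that order and using (3) each time gives

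$$\mathbb E[G(\lambda)]\le e^{T\lambda^2/2}.\tag{4}$$

At $\lambda=\eta$, the product telescopes. Write $\mathsf p_t(\mathsf h)=\mathsf p_1(\mathsf h)e^{-\eta\sum_{u<t}X_u(\mathsf h)}/W_t$, where $W_t$ is the normalizer. The term $\mathsf h=\mathsf h^*$ alone shows that $W_{T+1}\ge1/N$. By Jensen's inequality,

$$G(\eta)=W_s\mathop{\mathbb E}_{\mathsf h\sim\mathsf p_s}\big[e^{\eta(s-1)r(\mathsf h)}\big]\prod_{t=s}^T e^{\eta r_t}\frac{W_{t+1}}{W_t}\ \ge\ \frac{e^{\eta V_s}}N .$$

For $\lambda\ge\eta$, Jensen's inequality in each factor gives $G(\lambda)\ge G(\eta)^{\lambda/\eta}$. Hence, by (4) and Markov's inequality, with probability at least $1-e^{-b}$,

$$V_s-\frac{\log N}\eta\ \le\ \frac{\log G(\lambda)}\lambda\ \le\ \frac{T\lambda}2+\frac b\lambda .$$

For $\lambda=\eta+\sqrt{2b/T}$, the right-hand side is at most $T\eta/2+\sqrt{2bT}$. □

This proposition is all that (2) requires. The regret-dependent bound (1) does depend on the selection rule. For it we use the classical argument of Azuma (1967), applied once to the learner and the best expert together, so that the penalty cancels.

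**Proposition 2.** *For any $\beta\in(0,1)$, any family $\mathcal I$ as above, and $0<b\le2\log(1/\delta_0)$, with probability at least $1-Te^{-b}$,*

$$\bar r_{\widehat I}\le\frac{R_T}T+\sqrt{\frac{2b}T}.$$

*Proof.* For a fixed $I\in\mathcal I$ of size $n$, let

$$Z_I=\sum_{t=1}^T\Big[\frac{\mathbf 1_{t\in I}}n\big(\mathcal L(\mathsf p_t)-L(\mathsf p_t,z_t)\big)+\frac1T\big(L(\mathsf h^*,z_t)-\mathcal L(\mathsf h^*)\big)\Big].$$

Given the past, the $t$th term has mean zero and lies in an interval of length $w_t=\mathbf 1_{t\in I}/n+1/T$. By the triangle inequality, $\|w\|_2\le\sigma:=n^{-1/2}+T^{-1/2}$. Integrating as in (4) gives $\mathbb E[e^{\lambda Z_I}]\le e^{\lambda^2\sigma^2/8}$. By Markov's inequality with $\lambda=\sqrt{8b}/\sigma$, we have $Z_I\le\sigma\sqrt{b/2}$ except with probability $e^{-b}$.

Suppose this holds for all $I\in\mathcal I$, and let $n=|\widehat I|$. Since $\Gamma(\widehat I)\le\Gamma([1,T])$ and $\log(1/\delta_0)\ge b/2$,

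$$
\begin{aligned}
\bar r_{\widehat I}&=Z_{\widehat I}+\frac1n\sum_{t\in\widehat I}L(\mathsf p_t,z_t)-\frac1T\sum_{t=1}^TL(\mathsf h^*,z_t)\\
&\le\sqrt{\tfrac b2}\big(n^{-1/2}+T^{-1/2}\big)+\frac{R_T}T-\sqrt{\tfrac b2}\big(n^{-1/2}-T^{-1/2}\big)=\frac{R_T}T+\sqrt{\frac{2b}T}.\qquad\square
\end{aligned}
$$

**Theorem 3.** *For any $\delta\in(0,1)$, with probability at least $1-\delta$, the following hold with $C=\sqrt2$.*

*(a) If $\mathcal I$ is the suffix family and $\beta$ is standard, then (2) holds for every $\delta_0$, including $\delta_0=\delta$.*

*(b) If $\delta_0\le\sqrt{\delta/(2T)}$, then (1) holds, with no further condition on $\beta$ or $\mathcal I$.*

*Proof.* Take $b=\log(2T/\delta)$, so that each proposition fails with probability at most $\delta/2$. For standard $\beta$,

$$\frac{\log N}{\eta T}+\frac\eta2=\Big(\frac1c+\frac c2\Big)\sqrt{\frac{l\log p}T}\le2\sqrt{\frac{l\log p}T}.\qquad\square$$

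The condition in (b) covers $\delta_0=\delta/(2T)$. It also covers $\delta_0=\delta$ whenever $\delta\le1/(2T)$.

**Other families.** In case (b), with standard $\beta$, inequality (2) also holds for families other than suffixes. It follows from (1) by the classical regret calculation (Cesa-Bianchi & Lugosi, 2006). By telescoping and (3),

$$\tfrac1N e^{-\eta\min_{\mathsf h}\sum_tL(\mathsf h,z_t)}\le\prod_{t=1}^T\mathop{\mathbb E}_{\mathsf h\sim\mathsf p_t}\big[e^{-\eta L(\mathsf h,z_t)}\big]\le e^{-\eta\sum_tL(\mathsf p_t,z_t)+T\eta^2/8},$$

so $R_T\le(\log N)/\eta+\eta T/8\le2\sqrt{Tl\log p}$. For such families, a condition on $\delta_0$ cannot be avoided (Appendix B).

**Dispensing with Hoeffding's lemma.** For $c=1$ and the original constant $C=2$, part (a) does not even need (3). Take $\lambda=\eta+\sqrt{b/T}$ in the proof of Proposition 1. If $\lambda>1$, then (2) is trivial. Otherwise, $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E[e^{\lambda(\mathbb E X-X)}]\le e^{\lambda^2}$ for any $X\in[-1,1]$. Then (4) holds with $e^{T\lambda^2}$ on the right, and the same proof yields $V_s/T\le2\sqrt{(\log N)/T}+2\sqrt{b/T}$.

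## 4. Conclusion

The explicit guarantee for $\mathcal H_{\rm Rand}$ is a property of the weighted-majority iterates themselves, and it follows from bounding one product above and below. The suffix may therefore be chosen by any rule, including one that reuses the training sample. The penalty is needed only for a guarantee in terms of the realized regret, or for families other than suffixes.

## A. The regret-dependent bound with the printed penalty

In both appendices, $l=M=1$, labels lie in $[0,1]$, the true label is always $0$, and $L(y,y')=|y-y'|$. The loss of an expert is then its output.

**Proposition 4.** *Let $\delta_0=\delta\in(0,1)$, let $\mathcal I$ be the suffix family, and fix any constant $C$. There are a learning problem, a sample size $T$ and a standard $\beta$ for which (1) fails with probability greater than $\delta$.*

*Proof.* Let $T$ be a large multiple of $4$. An input is a pair $(\xi,i)$, where $\xi$ is a fair bit and $i$ is independent and uniform on $[1,T^3]$. Let $\bar\xi_n$ be the mean of the last $n$ bits of the sample.

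By the law of the iterated logarithm, there are $n_0$ and $\Delta\in(0,1)$, depending only on $\delta$, such that for $T\ge n_0$, with probability greater than $(1+\delta)/2$,

$$\bar\xi_n+\sqrt{\log(1/\delta)/n}<\tfrac12-3\Delta\quad\text{for some }n\le n_0 .$$

Two further events have probability tending to $1$: that $i_1,\dots,i_T$ are distinct, and, by the strong law of large numbers, that $\bar\xi_n\ge\frac12-\Delta$ for all $n\in[T/4,T]$. For large $T$, all three events hold together with probability greater than $\delta$. Assume that they do.

Each expert outputs $(1-\Delta)\xi+\Delta f(i)$, where $f$ ranges over all functions of two kinds:

- a *good* $f$ equals $0$ on some set of size $T/2$ and $3/T$ elsewhere;
- a *bad* $f$ equals $1/T$ on some set of size $T$ and $1$ elsewhere.

Every loss is within $\Delta$ of $\xi$. Thus some suffix has $\Gamma<\frac12-2\Delta$, while every suffix of length at least $T/4$ has $\Gamma\ge\frac12-2\Delta$. It follows that $|\widehat I|<T/4$.

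After $u$ rounds, the least cumulative value of $f$ is $\frac3T\max(0,u-T/2)$ among good experts and $u/T$ among bad ones. The experts of least cumulative loss are therefore all good for $0<u<3T/4$ and all bad for $u>3T/4$. For sufficiently small $\beta$, depending only on $T$ and $\Delta$, each $\mathsf p_{u+1}$ gives these leaders mass at least $1-1/T$. We may take such a $\beta$ to be standard: duplicating all experts equally often leaves the run unchanged for each fixed $\beta$, and drives the standard values of $\beta$ to $0$.

In the rounds $2\le t\le3T/4$, the mean of $f(i_t)$ under $\mathsf p_t$ is at most $4/T$. In the other $T/4+1$ rounds it is at most $1$. Since $f\ge0$, this gives $R_T/T\le\Delta(1/4+4/T)$.

On the other hand, each $\mathsf p_t$ with $t\in\widehat I$ has mass at least $1-1/T$ on bad experts. A bad $f$ has mean at least $1-T^{-2}$ and a good one has mean at most $3/T$, so $\bar r_{\widehat I}\ge\Delta(1-5/T)$. Since $\Delta$ does not depend on $T$, (1) fails for large $T$. □

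## B. General families with the printed penalty

With $\delta_0=\delta$, inequality (2) can fail for a family other than the suffixes. Let the input be a fair bit $\xi$, take two experts with outputs $2\xi/3$ and $(2\xi+1)/3$, and let $\beta$ be standard. Fix $n$ with $\sqrt{\log(1/\delta)/n}<1/7$. Let $\mathcal I$ consist of $[1,T]$ and the first $\lfloor T^{1/3}\rfloor$ disjoint blocks of $n$ consecutive rounds.

The weight of the second expert is $1/(1+e^{\eta(t-1)/3})\le1/2$, and it tends to $1/2$ uniformly over these blocks as $T\to\infty$. With probability tending to $1$, some block contains only zero bits and so has $\Gamma\le1/6+1/7<1/3$. Meanwhile, $\Gamma([1,T])\ge\frac23\bar\xi_T$, which tends to $1/3$ in probability. A block is therefore selected with probability tending to $1$. The excess risk then tends to $1/6$, while the bound on it in (2) tends to $0$.
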